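# Optimal Guarantees for $\ell_1$-Regularized Neural Networks: How the Symmetry of the Activations Sets the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Xie, and Lederer showed that $\ell_1$-regularized neural networks with Lipschitz activations have a squared prediction error of order essentially $n^{-1/2}$, and they conjectured that this rate cannot be improved. We show that the answer depends on how the activations couple the neurons of a layer. Under their assumptions alone, the conjecture holds already in input dimension four. For overparametrized networks, we determine the worst-case minimax error up to numerical constants, including its dependence on width and depth. In contrast, if the activations treat the neurons symmetrically, as coordinatewise activations, layer normalization, and sorting do, then the same estimator with a smaller tuning parameter attains the rate $n^{-3/5}$ up to logarithms. A trimmed mean shows that the exponent $3/5$ is exact for this class. We also find the exponents throughout the transition between the two rates.

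## 1 Introduction

Neural networks often have more parameters than there are samples. Statistical guarantees for them are therefore commonly stated in terms of the size of the weights. Such guarantees are now numerous, but much less is known about their optimality.

Our starting point is the *scale regularization* of Taheri et al. (2020). They write a network as a scale times a network whose weights have total $\ell_1$-norm at most one, and they penalize the scale. For $L$ hidden layers and $P$ parameters, they bound the squared prediction error by a multiple of
$$
(2/L)^{L}\sqrt{L\log P}\;\frac{\log n}{\sqrt n}.
$$
They conjecture that the rate $n^{-1/2}$ is optimal in general. An unusual feature of their theory is that an activation can be any Lipschitz map of a whole layer.

The closest lower bound is due to Golestaneh et al. (2024), who obtain the order $\sqrt{\log(d)/n}$ for ReLU networks with $d$ inputs; see also Klusowski and Barron (2017). However, their inputs have Euclidean norm about $\sqrt d$, and their hard networks have a first layer of $\ell_1$-norm $d$. In the normalization of Taheri et al., this costs a factor of about $d^{3/2}$, and the packing requires $d$ to grow polynomially in $n$. That bound therefore does not determine the exponent in the present setting.

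Upper bounds with little or no dependence on the depth have been established by Golowich et al. (2018), Sellke (2023), Magen and Shamir (2023), and Shamir (2026). These bounds either assume coordinatewise activations or decrease more slowly than $n^{-1/2}$. Daniely and Granot (2022) and Magen and Shamir (2023) show that general Lipschitz activations can make Frobenius-bounded networks much more complex than coordinatewise ones.

In this paper, we determine how far the guarantee of Taheri et al. can be improved. We first show that the exact worst-case order for networks of width $p\ge n$ is
$$
(L+1)^{-(L+1)}\sqrt{\frac{\log p}{n}}.
$$
The upper bound gains a factor of order at least $2^LL^{3/2}\log n$. The lower bound proves the conjecture and needs only four inputs.

We then ask which activations are responsible for this rate. Suppose that each output of an activation singles out at most $s$ neurons and is symmetric in all the others. Up to logarithms, the worst-case minimax error is as follows.

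| Neurons singled out | Squared prediction error |
|---|---|
| $1\le s\le n^{1/5}$ | $n^{-3/5}$ |
| $n^{1/5}\le s\le n^{1/2}$ | $s^{1/3}n^{-2/3}$ |
| $s\ge n^{1/2}$ | $n^{-1/2}$ |

Scale regularization attains all three rates. Every activation that Taheri et al. list as an example belongs to the first row, so that their rate can be improved polynomially for each of them.

Section 2 treats general activations and Section 3 symmetric ones. Section 4 states the underlying complexity results, Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Scale regularization with general activations

We first recall the framework and then give matching upper and lower bounds.

### 2.1 Framework

The data follow the model
$$
y_i=g_*(x_i)+u_i,\qquad i\in\{1,\dots,n\},
$$
with fixed inputs $x_i\in\mathbb R^d$. The noise variables are independent and satisfy $\mathbb Ee^{tu_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

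We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_1$ for the sum of the absolute entries of a matrix. For scalar- or vector-valued functions, we set $\|g\|_n^2:=\sum_i|g(x_i)|^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$. In particular, $\|x\|_n^2=\sum_i|x_i|^2/n$, which we assume to be positive. We identify a real function with its values at the inputs. The letters $c$ and $C$ denote positive numerical constants that can change from line to line.

The networks are
$$
g_\Omega(x):=U^Lf^L\bigl(\cdots U^1f^1(U^0x)\bigr),\qquad U^l\in\mathbb R^{p_{l+1}\times p_l},
$$
with $L\ge1$, $p_0=d$, and $p_{L+1}=1$. Throughout, the activations $f^l:\mathbb R^{p_l}\to\mathbb R^{p_l}$ vanish at zero and are $a$-Lipschitz in the Euclidean norm for some $a>0$. We set
$$
p:=\max_lp_l,\qquad \ell:=\log(2np),\qquad B:=\frac{a^L\|x\|_n}{(L+1)^{L+1}}.
$$

With $\mathcal A_1:=\{\Omega=(U^L,\dots,U^0):\sum_l\|U^l\|_1\le1\}$, the scale-regularized estimator is $\hat g:=\hat\kappa g_{\hat\Omega}$, where
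$$
(\hat\kappa,\hat\Omega)\in\operatorname*{argmin}_{\kappa\ge0,\ \Omega\in\mathcal A_1}\bigl\{\|y-\kappa g_\Omega\|_n^2+\lambda\kappa\bigr\}.\tag{1}
$$
The prediction error is $\operatorname{err}(g):=\|g-g_*\|_n$, and the effective noise is $Z:=\sup_{\Omega\in\mathcal A_1}2|\langle u,g_\Omega\rangle_n|$. Taheri et al. (2020, Section 2.2) show that $Z\le\lambda$ implies
$$
\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_1}\bigl\{\operatorname{err}^2(\kappa g_\Omega)+2\lambda\kappa\bigr\}.\tag{2}
$$

For the parametric setting, we fix $\kappa_*>0$ and define
$$
\mathcal G:=\{\kappa g_\Omega:0\le\kappa\le\kappa_*,\ \Omega\in\mathcal A_1\},\qquad A:=\kappa_*B,\qquad \nu:=\frac{nA^2}{\sigma^2}.
$$
Every $g\in\mathcal G$ satisfies $\|g\|_n\le A$ (see Section 4). Thus, $\nu$ is the sample size times a signal-to-noise ratio.

We call $r$ a *minimax lower bound* if the following holds under $\mathcal N(0,\sigma^2)$ noise: for every estimator, there is a $g_*\in\mathcal G$ for which the squared prediction error is at least $r$ with probability at least $1/2$. In the lower bounds, we prescribe the architecture, $a$, $\sigma$, $\kappa_*$, and the value of $\|x\|_n$, and we construct the activations and the inputs.

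### 2.2 Estimation

Our upper bound needs no further assumptions.

**Theorem 1 (Prediction guarantee).** *There is a numerical constant $C$ such that $Z\le C\sigma B\sqrt{\ell/n}$ with probability at least $1-1/n$. On this event, (2) holds for every $\lambda\ge C\sigma B\sqrt{\ell/n}$. If $g_*\in\mathcal G$ and $\lambda$ equals this threshold, then*
$$
\operatorname{err}^2(\hat g)\le 2C\sigma A\sqrt{\frac{\log(2np)}{n}}.
$$

For the lower bound, recall that ReLU is the Euclidean projection onto the nonnegative orthant. Projections onto other convex cones are also 1-Lipschitz and nonnegative homogeneous, and Li et al. (2023) have proposed them as activations. One such layer suffices.

**Theorem 2 (Optimality).** *Assume that $d\ge4$, $p_1=p\ge n\ge C$, and $(\log p)^5\le\nu\le n^{3/2}$. Then there are inputs and a polyhedral convex cone $K\subset\mathbb R^p$ such that, for $f^1=a\Pi_K$ and $f^l=a\operatorname{ReLU}$ $(l\ge2)$,*
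$$
c\,\sigma A\sqrt{\frac{\log p}{n}}
$$
*is a minimax lower bound. Here, $\Pi_K$ is the Euclidean projection onto $K$.*

The conditions on $\nu$ hold for large $n$ whenever $A/\sigma$ is fixed and $p$ is polynomial in $n$. In the range of Theorem 2, the two bounds agree up to a numerical factor. In view of (2), the bound on the effective noise is sharp as well.

Both bounds depend on the depth only through $A$. Hence, their rapid decrease in $L$ reflects only that the functions in $\mathcal G$ become smaller. At a given signal size, the depth does not change the order of the worst-case error.

## 3 Symmetric activations

The cone in Theorem 2 gives every neuron its own role. Common activations do not. We call an activation *$s$-symmetric* if each of its output coordinates is invariant under all permutations of the input coordinates outside some set of at most $s$ indices. This set can depend on the output coordinate.

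Coordinatewise activations are 1-symmetric, even if they differ between neurons. So are all permutation-equivariant maps, such as centered softmax and stabilized layer normalization, and all functions of the sorted inputs. Pooling or sorting within groups of size $s$ (Anil et al., 2019) is $s$-symmetric.

For such activations, the tuning parameter can be much smaller than in Theorem 1.

**Theorem 3 (Prediction guarantee for symmetric activations).** *Assume that all activations are $s$-symmetric. Let $m\le n$ be a power of two, and let*
$$
\lambda\ge C\ell^5\,\frac{\sigma B}{\sqrt n}\Bigl(m^{-1/4}+\sqrt{s/m}\Bigr).
$$
*Then, with probability at least $1-1/n$,*
$$
\operatorname{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_1}\bigl\{3\operatorname{err}^2(\kappa g_\Omega)+4\lambda\kappa\bigr\}+C\ell^8\,\frac{\sigma^2m}{n}.
$$

That small entropy permits small tuning parameters is known for the lasso (van de Geer and Lederer, 2013). The new ingredient here is the entropy bound for networks.

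To state the resulting rate, we clip $s$ to the interval $[\nu^{1/5},\nu^{1/2}]$:
$$
\bar s:=\min\bigl\{\max\{s,\nu^{1/5}\},\nu^{1/2}\bigr\},\qquad \mathcal R(s):=A^2\,\bar s^{1/3}\nu^{-2/3}.
$$
In particular, $\mathcal R(s)=A^{4/5}\sigma^{6/5}n^{-3/5}$ for $s\le\nu^{1/5}$.

**Corollary 4 (Parametric setting).** *Assume that all activations are $s$-symmetric, $g_*\in\mathcal G$, and $1\le\nu\le n^2$. For a tuning parameter that depends only on $n,p,s,\sigma,B,\kappa_*$, it holds with probability at least $1-1/n$ that*
$$
\operatorname{err}^2(\hat g)\le C\ell^8\,\mathcal R(s).
$$

This rate is optimal for every $s$.

**Theorem 5 (Optimality for symmetric activations).** *Assume that $C\le\nu\le n^2$, $p_1\ge\sqrt\nu$, and $d\ge4\nu^{1/3}$. For every $s\ge1$, there are inputs and nonnegative homogeneous, $s$-symmetric activations for which*
$$
c\,\mathcal R(s)/(\log\nu)^8
$$
*is a minimax lower bound.*

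*If $s\le\nu^{1/5}$, then $d\ge\log\nu$ suffices, the first activation can be taken as a multiple of an average of consecutive order statistics, and the others as $a\operatorname{ReLU}$.*

## 4 Further technical results

We now state the complexity results behind the theorems. We start by normalizing. Put $c_l:=\|x\|_n(a/(L+1))^l$, and replace
$$
x\ \text{ by }\ \frac{x}{c_0},\qquad U^l\ \text{ by }\ W^l:=(L+1)U^l,\qquad f^l(\cdot)\ \text{ by }\ \frac1{c_l}f^l\Bigl(\frac{c_{l-1}}{L+1}\,\cdot\Bigr).
$$
This divides every network by $B$ and preserves $s$-symmetry. In the resulting *normalized class* $\mathcal F$, the activations are 1-Lipschitz, $\|x\|_n=1$, and the norms $t_l:=\|W^l\|_1$ sum to at most $L+1$. The inequality of arithmetic and geometric means gives $\rho:=\prod_lt_l\le1$, so that $|g(x)|\le\rho|x|\le|x|$ on $\mathcal F$.

In Propositions 6–9, $m\in\{1,\dots,n\}$ is arbitrary and
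$$
k:=\min\bigl\{L+1,\lceil32\log(2m)\rceil\bigr\}.
$$
The first result shows that the layers after the $k$th contribute little.

**Proposition 6 (Late layers).** *Fix $W^0,\dots,W^{k-1}$. The networks in $\mathcal F$ that begin with these matrices can be covered by $\exp(Cm\log(2n))$ balls of $\|\cdot\|_n$-radius $7m^{-3/4}$.*

The early layers can be sparsified. Let $\tau_m(v)$ denote the Euclidean norm of a vector $v$ after removal of its $m$ entries of largest absolute value. Distances to sets refer to $\|\cdot\|_n$.

**Proposition 7 (Approximation for general activations).** *There are sets $T_m\subset\mathbb R^n$ with $\log|T_m|\le C\ell m$ and the following property. For every $g\in\mathcal F$, there is a vector $v$, independent of $m$, such that $|v|_1\le2$ and*
$$
\operatorname{dist}(g,T_m)\le\sqrt2\,\tau_m(v)+Cm^{-3/4}.
$$

The next result is the source of the exponent $3/5$. We write $\xi^\downarrow$ for the vector $\xi$ with its entries sorted in decreasing order.

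**Proposition 8 (Complexity of a sorted layer).** *Let $q,q'\le p$, let $z_1,\dots,z_n\in\mathbb R^{q'}$ satisfy $|z_i|\le1$, and let $\pi$ be a probability vector. The set $\{V\in\mathbb R^{q\times q'}:\|V\|_1\le1\}$ has a partition into at most $\exp(C\ell^7m)$ cells such that any $V,V'$ in the same cell satisfy*
$$
\max_i|(V-V')z_i|_\infty\le\frac1m,\qquad \sum_i\pi_i\bigl|(Vz_i)^\downarrow-(V'z_i)^\downarrow\bigr|_1\le\frac C{\sqrt m}.
$$

Multiplying the two bounds gives a mean squared Euclidean distance of order $m^{-3/2}$ between the sorted vectors. This carries over to entire networks.

**Proposition 9 (Approximation for symmetric activations).** *If all activations are $s$-symmetric, there are sets $T_m\subset\mathbb R^n$ with $\log|T_m|\le C\ell^8m$ and*
$$
\sup_{g\in\mathcal F}\operatorname{dist}(g,T_m)\le C\ell\bigl(m^{-3/4}+\sqrt s/m\bigr).
$$

For bounded $s$, the entropy at radius $\varepsilon$ is thus at most of order $\varepsilon^{-4/3}$ up to logarithms, compared with $\varepsilon^{-2}$ in Taheri et al. (2020).

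Our last result shows that a cone projection can act as a lookup table.

**Proposition 10 (Shattering by a cone projection).** *Let $m,N\ge1$ and $Q\ge16$ be integers with*
$$
N\le\min\bigl\{m^{3/2},\,(m/2)\log_2(Q/4)\bigr\}.
$$
*There are points $x^1,\dots,x^N\in\{1\}\times[0,1]^3$, a polyhedral convex cone $K\subset\mathbb R^{6+mQ}$, and heights $h_i\in[c/\sqrt m,1/\sqrt m]$ with the following property. For every $\omega\in\{0,1\}^N$, there is a matrix $W_\omega$ with $\|W_\omega\|_1=1$ and*
$$
\bigl(\Pi_K(W_\omega x^i)\bigr)_2=\omega_ih_i\qquad\text{for all }i.
$$

## 5 Additional materials and proofs

### 5.1 Additional materials

We use three known facts.

**(F1)** Let $T$ be a finite subset of a Hilbert space, and let $H(\eta,\cdot)$ be the logarithm of the covering number at radius $\eta$. Then
$$
\eta\sqrt{H(\eta,\operatorname{conv}T)}\le C\int_0^\infty\sqrt{H(t,T)}\,dt.
$$
This combines the inequalities of Sudakov and Dudley (Vershynin, 2018, Theorems 7.4.1 and 8.1.3), because $T$ and its convex hull have the same Gaussian width.

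**(F2)** For $q\ge48$, every set that contains at least half of $\{0,1\}^q$ contains at least $e^{q/16}$ words with pairwise Hamming distances above $q/4$. This is the greedy Gilbert–Varshamov argument: by Hoeffding's inequality, a Hamming ball of radius $q/4$ has at most $2^qe^{-q/8}$ elements.

**(F3)** Let $D=2r+1$, and let $\operatorname{Maj}(y):=\operatorname{sign}(\sum_jy_j)$ on $\{\pm1\}^D$. The Fourier coefficient of $\operatorname{Maj}$ at a set of size $2j+1$ has absolute value $4^{-r}\binom{2r}r\binom rj/\binom{2r}{2j}$ (O'Donnell, 2014, Theorem 5.19). Expanding the factorials and using $\binom{2j}j\ge4^j/(2j+1)$ shows that this value equals
$$
\frac{\binom{2j}j\binom{2r-2j}{r-j}}{4^r\binom rj}\ \ge\ \frac{2^{-r}}{D^2}.
$$

We also need versions of chaining and of Fano's method.

**Lemma 11 (Chaining).** *Let $J:=\lfloor\log_2n\rfloor$ and $\Lambda\ge\log(2n)$, and let the nonempty sets $T_{2^j}\subset\mathbb R^n$ satisfy $\log|T_{2^j}|\le2^j\Lambda$ for $0\le j\le J$. Define*
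$$
E_j(g):=\sum_{i=j}^J2^{i/2}\operatorname{dist}(g,T_{2^i}).
$$
*With probability at least $1-1/n$, it holds for all $j\le J$, $g,g'\in\mathbb R^n$, and $\alpha,\alpha'\in\mathbb R$ that*
$$
|\langle u,\alpha g+\alpha'g'\rangle_n|\le C\sigma\sqrt{\frac\Lambda n}\Bigl(2^{j/2}\|\alpha g+\alpha'g'\|_n+|\alpha|E_j(g)+|\alpha'|E_j(g')\Bigr).
$$

**Lemma 12 (From packings to lower bounds).** *Let $f:\mathbb R^{p_1}\to\mathbb R^{p_1}$ be 1-Lipschitz and nonnegative homogeneous, and let $\phi$ be one of its coordinates. Let $\mathcal X\subset\mathbb R^d$ consist of at most $n$ points with norms in $[1,2]$. Suppose that there are at least $e^H$ matrices $W$ with $\|W\|_1\le1$, where $H\ge3$, such that the functions $x\mapsto\phi(Wx)$*

- *are nonnegative on $\mathcal X$, and*
- *have pairwise $L_2$-distances in $[\delta,\Delta]$ under the uniform distribution on $\mathcal X$.*

*Then, for $f^1=af$, $f^l=a\operatorname{ReLU}$ $(l\ge2)$, and suitable inputs,*
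$$
cA^2\delta^2\min\bigl\{1,\,H/(\nu\Delta^2)\bigr\}
$$
*is a minimax lower bound.*

When we apply this lemma, unused inputs and neurons are filled with zeros.

Finally, we record two properties of $\mathcal F$. Networks with $\rho\le1/n$ are within $1/n$ of zero, so we can assume $\rho>1/n$ in the proofs of Propositions 7 and 9. Since $\sum_j(1-t_j)\ge0$ and $te^{1-t}\le1$, we have $\rho\le\prod_jt_je^{1-t_j}\le t_le^{1-t_l}$. Hence,
$$
1/(3n)\le t_l\le6n\qquad\text{for all }l.\tag{3}
$$
If a second network $\tilde g$ has matrices with $\|\tilde W^l\|_1\le t_l$, then exchanging one matrix at a time gives
$$
\|g-\tilde g\|_n\le\sum_l\frac{\rho}{t_l}\|W^l-\tilde W^l\|_1\le3n\sum_l\|W^l-\tilde W^l\|_1.\tag{4}
$$

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 1

We chain along the sets of Proposition 7. Let $v^*_1\ge v_2^*\ge\cdots$ be the absolute entries of $v$, continued by zeros. Splitting into dyadic blocks gives $\tau_{2^j}(v)\le\sum_{i\ge j}2^{i/2}v^*_{2^i}$, and therefore
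$$
\sum_{j\ge0}2^{j/2}\tau_{2^j}(v)\le C\sum_{i\ge0}2^iv^*_{2^i}\le C|v|_1.
$$
Hence, $E_0(g)\le C$ for all $g\in\mathcal F$. Lemma 11 with $\Lambda=C\ell$, $j=0$, $\alpha=1$, and $\alpha'=0$ yields $\sup_{g\in\mathcal F}|\langle u,g\rangle_n|\le C\sigma\sqrt{\ell/n}$. Multiplying by $2B$ bounds $Z$. The other claims follow from (2). ∎

#### 5.2.2 Proof of Theorem 2

We derive a slightly more general bound, which we reuse for Theorem 5. Take the objects of Proposition 10 and an integer $M\ge1$. Place the points $x^i$ in each of $M$ disjoint blocks of four input coordinates, and consider the matrices
$$
M^{-1}\bigl(W_{\omega^1},\dots,W_{\omega^M}\bigr),\qquad\omega^1,\dots,\omega^M\in\{0,1\}^N.
$$
They have $\ell_1$-norm one. By homogeneity, the second coordinate of $\Pi_K$ takes the value $\omega^j_ih_i/M$ at the $i$th point of block $j$.

If $48\le NM\le n$, then (F2) gives a packing with $H=NM/16$ and with $\delta$ and $\Delta$ of order $1/(M\sqrt m)$. Provided that $d\ge4M$ and $p_1\ge6+mQ$, Lemma 12 yields the minimax lower bound
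$$
cA^2\min\Bigl\{\frac1{mM^2},\frac{NM}\nu\Bigr\}.\tag{5}
$$

Now choose
$$
M:=1,\qquad m:=\bigl\lceil\sqrt{\nu/\log p}\,\bigr\rceil,\qquad Q:=\lfloor(p-6)/m\rfloor,\qquad N:=\lfloor m\log(p)/10\rfloor.
$$
The assumptions give $(\log p)^2\le m\le p^{3/4}$, $Q\ge4p^{1/5}\ge16$, and $48\le N\le\nu^{3/5}\le n$. All conditions are therefore met. Both terms of the minimum in (5) are of order $\sqrt{\log(p)/\nu}$, and $A^2/\sqrt\nu=\sigma A/\sqrt n$. ∎

#### 5.2.3 Proofs of Theorem 3 and Corollary 4

We apply Lemma 11 to the sets of Proposition 9, with $\Lambda=C\ell^8$ and $2^j=m$. Summing two geometric series gives $E_j(g)\le C\ell(m^{-1/4}+\sqrt{s/m})$ on $\mathcal F$. On the event of the lemma, the assumption on $\lambda$ thus implies, for all $\kappa\ge0$ and $\Omega\in\mathcal A_1$,
$$
2|\langle u,\hat g-\kappa g_\Omega\rangle_n|\le\beta\|\hat g-\kappa g_\Omega\|_n+\lambda(\hat\kappa+\kappa),\qquad\beta:=C\sigma\ell^4\sqrt{m/n}.
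$$
Write $e:=\operatorname{err}(\hat g)$ and $e_0:=\operatorname{err}(\kappa g_\Omega)$. We use 1. the minimality in (1), 2. the last display and the triangle inequality, and 3. the inequality $2rt\le r^2+t^2$ to get
$$
\begin{aligned}
e^2&\le e_0^2+2\langle u,\hat g-\kappa g_\Omega\rangle_n+\lambda(\kappa-\hat\kappa)\\
&\le e_0^2+\beta(e+e_0)+2\lambda\kappa\\
&\le\tfrac12e^2+\tfrac32e_0^2+\beta^2+2\lambda\kappa.
\end{aligned}
$$
This proves the theorem.

For $s>\sqrt\nu$, the corollary follows from Theorem 1. Otherwise, $s\le\bar s$. Let $m$ be the largest power of two that is at most $(\bar s\nu)^{1/3}$. Then $m\le\sqrt\nu\le n$. Also, $m\le\bar s^2$, so that $m^{-1/4}\le\sqrt{\bar s/m}$. With $\lambda$ at its threshold, the theorem gives
$$
\operatorname{err}^2(\hat g)\le C\ell^8A^2\Bigl(\sqrt{\frac{\bar s}{m\nu}}+\frac m\nu\Bigr)\le C\ell^8\,\mathcal R(s).\qquad∎
$$

#### 5.2.4 Proof of Theorem 5

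*Case 1: $s>\nu^{1/5}$.* We use (5) with
$$
Q:=16,\qquad N:=m:=\lfloor(\bar s-6)/16\rfloor,\qquad M:=\lfloor(\nu/\bar s^2)^{1/3}\rfloor\ge1.
$$
The projection reads only $6+16m\le\bar s\le\min\{s,p_1\}$ neurons and is therefore $s$-symmetric. Moreover, $4M\le d$ and $48\le NM\le\sqrt\nu\le n$. Both terms of the minimum in (5) are of order $\bar s^{1/3}\nu^{-2/3}$.

*Case 2: $s\le\nu^{1/5}$.* We make a trimmed mean count the votes of many neurons. Let $q=4^r$ be the largest power of four that is at most $\nu^{2/5}$, and put $D:=2r+1$ and $b:=D\sqrt q$. Since $\nu\ge C$, we can assume that $r$ is large. Define $f:=(\phi,0,\dots,0)$ with
$$
\phi(\xi):=\frac1{\sqrt{2b}}\sum_{j=q/2-b+1}^{q/2+b}\xi^\downarrow_j.
$$
This map is permutation invariant and nonnegative homogeneous. It is 1-Lipschitz because sorting does not increase Euclidean distances.

Let $\mathcal X$ consist of the $2q\le n$ points $(1,y/\sqrt D)$ with $y\in\{\pm1\}^D$. They have norm $\sqrt2$ and use $D+1\le\log\nu$ coordinates.

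*Step 1: the networks.* For an odd function $\zeta:\{\pm1\}^D\to\{\pm1\}$, the set $S_\zeta:=\{w:\zeta(w)=1\}$ has $q$ elements. Let $W_\zeta$ have the rows $(D,w)/(2Dq)$ for $w\in S_\zeta$, and zero rows otherwise. Then $\|W_\zeta\|_1=1$. At the point indexed by $y$, the $q$ active neurons have the positive values
$$
\frac{D+\langle w,y\rangle/\sqrt D}{2Dq},\qquad w\in S_\zeta.
$$
They therefore occupy the first $q$ ranks. Define the vote
$$
v_\zeta(y):=\sum_{w\in S_\zeta}\operatorname{sign}\langle w,y\rangle.
$$

*Step 2: most networks compute their vote.* Call $\zeta$ *good* if, for every $y$,

- $|v_\zeta(y)|\le2b$, and
- each of the values $\langle w,y\rangle=1$ and $\langle w,y\rangle=-1$ is taken by at least $2b$ elements $w\in S_\zeta$.

Draw $\zeta$ uniformly, and fix $y$. The vote is a sum of $q$ independent signs, so the first condition fails with probability at most $2e^{-2D^2}$. Each count in the second condition is binomial with $\binom Dr\ge q/D\ge8b$ trials and success probability $1/2$. It falls below $2b$ with probability at most $e^{-q/(8D)}$. A union bound over the $2^D$ values of $y$ shows that at least half of all $\zeta$ are good.

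For good $\zeta$, exactly $(q+v_\zeta(y))/2$ of the inner products $\langle w,y\rangle$ are positive. The window of ranks in $\phi$ therefore contains $b+v_\zeta(y)/2$ inner products equal to $1$ and $b-v_\zeta(y)/2$ equal to $-1$. Hence,
$$
\phi\bigl(W_\zeta(1,y/\sqrt D)\bigr)=\frac{\sqrt{2b}}{2q}+\frac{v_\zeta(y)}{2^{3/2}D^2q^{5/4}}.\tag{6}
$$

*Step 3: separation.* By (F2), there are at least $e^{q/16}$ good functions that differ pairwise on more than a quarter of the cube. Any two of them satisfy $\|\zeta-\zeta'\|_{L_2}\ge1$ under the uniform distribution.

The vote is a convolution:
$$
v_\zeta(y)=q\,\mathbb E_w\bigl[\zeta(w)\operatorname{Maj}(w_1y_1,\dots,w_Dy_D)\bigr].
$$
Since $\zeta-\zeta'$ is odd, its Fourier transform is supported on sets of odd size. Parseval's identity with (F3) gives the lower bound, and goodness gives the upper bound, in
$$
\sqrt q/D^2\le\|v_\zeta-v_{\zeta'}\|_{L_2}\le4D\sqrt q.
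$$
By (6), Lemma 12 applies with $H=q/16$, $\delta=cD^{-4}q^{-3/4}$, and $\Delta=CD^{-1}q^{-3/4}$. It yields the minimax lower bound
$$
cA^2D^{-8}q^{-3/2}\min\{1,D^2q^{5/2}/\nu\}\ge cA^2\nu^{-3/5}/(\log\nu)^8.\qquad∎
$$

#### 5.2.5 Proof of Proposition 6

We show that the hidden states become almost one-dimensional. Nearly rank-one layers were exploited by Golowich et al. (2018). We accumulate their effect through a covering argument in the manner of Douady and Oesterlé (1980).

If $k=L+1$ or $T:=t_0\cdots t_{k-1}=0$, there is at most one function to cover. Assume otherwise, and put $\varepsilon:=m^{-3/4}$.

The singular values of a matrix $V$ with $\|V\|_1=1$ sum to at most one. If the largest is at most $31/32$, then $V$ maps the unit ball into one ball of radius $31/32$. Otherwise, the second largest is at most $1/32$, and the image lies within $1/32$ of a segment of length at most two. It is then covered by 32 balls of radius $1/16$. In both cases, the image is covered by $N$ balls of radius $r$, where
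$$
Nr^{5/4}\le1\qquad\text{and}\qquad 1/16\le r\le31/32.
$$

The activations map balls into balls of the same radius. We iterate the covering along the matrices $W^l/t_l$ and stop subdividing once the product of the radii is at most $\varepsilon$. This happens within $k$ steps, and the product is then at least $\varepsilon/16$. Thus, the first $k$ layers map every ball of radius $R$ into at most $32\varepsilon^{-5/4}$ balls of radius $\varepsilon RT$.

The remaining layers form a $(1/T)$-Lipschitz function. Consequently, the inputs in a shell $R/2<|x_i|\le R$ split into at most $32\varepsilon^{-5/4}$ groups on which every network under consideration varies by at most $2\varepsilon R$. The groups depend only on the fixed matrices.

On each group, we approximate the network by a multiple of $\varepsilon R$ in $[-R,R]$. There are at most $3/\varepsilon$ choices, and the error at $x_i$ is at most $3\varepsilon R\le6\varepsilon|x_i|$. At inputs with $|x_i|\le1/n$, we use the value zero. Since $|x_i|\le\sqrt n$, the other inputs lie in $C\log(2n)$ dyadic shells.

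The total error is at most $7\varepsilon$. The logarithm of the number of approximations is at most
$$
C\log(2n)\,m^{15/16}\log(3m)\le Cm\log(2n).\qquad∎
$$

#### 5.2.6 Proof of Proposition 7

We treat one row of each matrix separately. The weight in the other rows shrinks the signal, which pays for the errors made in those rows. Related accounting appears in Sellke (2023) and Shamir (2026).

Let $V^l:=W^l/t_l$, and let $z^l(x)$ be the input to $W^l$ divided by $t_0\cdots t_{l-1}$. We also set $z^{L+1}:=g/\rho$.

*Step 1: side rows.* Call a row of $V^l$ with largest $\ell_1$-norm its *main row*, and denote this norm by $1-\delta_l$. Let $S^l$ be $V^l$ with the main row set to zero, so that $\|S^l\|_1=\delta_l$.

The squared operator norm of a matrix is at most the sum of the squared $\ell_1$-norms of its rows. Thus, any matrix whose rows have $\ell_1$-norms no larger than the corresponding rows of $V^l$ has operator norm at most $\sqrt{1-\delta_l}$. In particular,
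$$
\|z^l\|_n\le R_l:=\prod_{j<l}\sqrt{1-\delta_j}.
$$
Let $v$ collect the entries of $R_0S^0,\dots,R_LS^L$. Then
$$
|v|_1=\sum_lR_l\delta_l\le2\sum_l(R_l-R_{l+1})\le2.
$$
Define $\tilde S^l$ by keeping only those entries of $S^l$ that correspond to the $m$ absolutely largest entries of $v$. The numbers $\beta_l:=R_l\|S^l-\tilde S^l\|_{\mathrm F}$ satisfy $\sum_l\beta_l^2=\tau_m(v)^2$.

*Step 2: main rows.* Let $w$ be the main row of $V^l$, where $l<k$, and put $r:=\lceil m/k\rceil$. Keep the entries of $w$ at the $r$ coordinates $j$ with largest $\|z^l_j\|_n$, and call the remainder $w'$. All other coordinates satisfy $\|z_j^l\|_n^2\le1/r$.

If $w'\neq0$, we apply Maurey's sampling argument (Pisier, 1981). Replace $w'$ by the average of $r$ independent vectors that equal $|w'|_1\operatorname{sign}(w'_j)e_j$ with probability $|w_j'|/|w'|_1$. The expected squared $\|\cdot\|_n$-error in $\langle w',z^l\rangle$ is at most $1/r^2$. Hence, there is a row $\tilde w$ with at most $2r$ nonzero entries such that
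$$
|\tilde w|_1\le|w|_1\qquad\text{and}\qquad\|\langle w-\tilde w,z^l\rangle\|_n\le1/r.
$$
Let $\tilde V^l$ be $\tilde S^l$ with main row $\tilde w$.

*Step 3: propagation.* Replace $W^l$ by $t_l\tilde V^l$ for all $l<k$. Let $\tilde z^l$ be the new states, divided by the same factors as before, and put $D_l:=\|z^l-\tilde z^l\|_n$. Then $D_0=0$ and
$$
D_{l+1}\le\bigl\|\tilde V^l(z^l-\tilde z^l)+(S^l-\tilde S^l)z^l\bigr\|_n+1/r.
$$
The second summand inside the norm vanishes in the main row. Its inner product with the first summand therefore involves only $\tilde S^l$, which has operator norm at most $\delta_l$. The square of the norm is thus at most
$$
(1-\delta_l)D_l^2+2\delta_lD_l\beta_l+\beta_l^2\le D_l^2+2\beta_l^2.
$$
Induction gives
$$
D_k\le\sqrt2\,\tau_m(v)+k/r\le\sqrt2\,\tau_m(v)+Cm^{-3/4}.
$$
The output changes by at most $\rho D_k\le D_k$.

*Step 4: counting.* The first $k$ matrices now have at most $m+2rk\le Cm$ nonzero entries. Round these toward zero to multiples of $n^{-3}$. By (4), this costs at most $C/n$. By (3), each entry has at most $Cn^4$ possible values, and it has at most $kp^2$ possible positions. This leaves $\exp(C\ell m)$ choices for the first $k$ matrices.

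No $\ell_1$-norm has increased, so the modified network belongs to $\mathcal F$. We let $T_m$ consist of zero and the centers that Proposition 6 provides for all these choices. ∎

#### 5.2.7 Proof of Proposition 8

We construct one partition for each inequality and take their common refinement.

*Step 1: maximum norm.* Let $\delta>0$ and $\theta:=\delta/(2\sqrt{2\ell})$. Round the entries of $V$ independently and without bias to adjacent multiples of $\theta$, which gives a matrix $\tilde V$. Since $|z_i|\le1$, Hoeffding's inequality and a union bound show that
$$
\max_i|(V-\tilde V)z_i|_\infty\le\delta/2
$$
except with probability $2np\,e^{-4\ell}\le1/8$. Also, $\mathbb E\|\tilde V\|_1=\|V\|_1\le1$, so that $\|\tilde V\|_1\le2$ with probability at least $1/2$. Some realization has both properties.

There are at most $(2p^2+1)^{2/\theta}$ matrices with entries in $\theta\mathbb Z$ and $\ell_1$-norm at most two. We obtain a partition into at most
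$$
\exp(C\ell^2/\delta)\tag{7}
$$
cells of diameter at most $\delta$ in the distance $\max_i|(V-V')z_i|_\infty$. The choice $\delta=1/m$ gives the first inequality.

*Step 2: a linear description of sorting.* For real $\alpha$, put $\chi_\alpha(t):=\mathbf 1\{t<\alpha\}-\mathbf 1\{t<0\}$. For vectors of equal length,
$$
|\xi^\downarrow-\xi'^\downarrow|_1=\int_{\mathbb R}\Bigl|\sum_j\chi_{\xi_j}(t)-\sum_j\chi_{\xi'_j}(t)\Bigr|\,dt,\tag{8}
$$
because both sides equal the area between the two sorted staircases.

For a row $w$, define $\Psi(w)(i,t):=\chi_{\langle w,z_i\rangle}(t)$ on $\{1,\dots,n\}\times\mathbb R$, equipped with the measure $\pi\otimes dt$. By (8), it suffices to cover the sums $\sum_{\text{rows }w\text{ of }V}\Psi(w)$ in $L_1$ at radius $C/\sqrt m$.

*Step 3: a convex hull.* Let $\mathcal B$ be the unit $\ell_1$-ball of $\mathbb R^{q'}$. Differences of the functions $\Psi(w)$ take values in $\{0,\pm1\}$, so that
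$$
\|\Psi(w)-\Psi(w')\|_{L_2}^2=\|\Psi(w)-\Psi(w')\|_{L_1}\le\max_i|\langle w-w',z_i\rangle|.
$$
By (7) for a single row, there is a set $T\subset\Psi(\mathcal B)$ that approximates $\Psi(\mathcal B)$ within $1/(np)$ in $L_1$ and has $\log|T|\le C\ell^2np$. Again by (7), its $L_2$-entropy at radius $t$ is at most $C\ell^2\min\{t^{-2},np\}$. Its $L_2$-diameter is at most $\sqrt2$.

The integral in (F1) is therefore at most $C\ell^2$, which gives $H(\eta,\operatorname{conv}T)\le C\ell^4/\eta^2$. All these functions are supported on $|t|\le1$, where $\|\cdot\|_{L_1}\le\sqrt2\|\cdot\|_{L_2}$. Thus, $\operatorname{conv}\Psi(\mathcal B)$ is covered by $\exp(C\ell^4/\eta^2)$ balls of $L_1$-radius $\sqrt2\eta+1/(np)$.

*Step 4: grouping the rows.* Rows with $\ell_1$-norm at most $1/(np)$ together contribute at most $1/n$ in $L_1$. Split the other rows into $C\ell$ groups according to $|w|_1\in(\gamma/2,\gamma]$, where $\gamma\in\{1,1/2,\dots\}$.

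A group has at most $2/\gamma$ rows. We have $\Psi(0)=0$ and $\Psi(\gamma w)(i,t)=\Psi(w)(i,t/\gamma)$. The sum over the group therefore has the form
$$
(i,t)\mapsto(2/\gamma)\,F(i,t/\gamma),\qquad F\in\operatorname{conv}\Psi(\mathcal B).
$$
This transformation of $F$ multiplies $L_1$-distances by two. We apply Step 3 to each group with $\eta:=1/(\ell\sqrt m)$. The total radius is at most $C\ell(\eta+1/(np))+1/n\le C/\sqrt m$, and the total entropy is at most $C\ell^5/\eta^2=C\ell^7m$. ∎

#### 5.2.8 Proof of Proposition 9

We first bound the change of a single output of an activation. Let $\phi$ be such an output, with exceptional set $I$. Take $\xi,\xi'$ with $|\xi-\xi'|_\infty\le\delta$. Sorting does not increase maximum-norm distances. By (8), removing the coordinates in $I$ increases the sorted $\ell_1$-distance by at most $s\delta$. Symmetry and the Lipschitz property thus give
$$
\begin{aligned}
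|\phi(\xi)-\phi(\xi')|^2&\le|\xi_I-\xi'_I|^2+\bigl|(\xi_{I^c})^\downarrow-(\xi'_{I^c})^\downarrow\bigr|^2\\
&\le2s\delta^2+\delta\,|\xi^\downarrow-\xi'^\downarrow|_1.
\end{aligned}\tag{9}
$$

We now cover layer by layer, as in Bartlett et al. (2017). First shrink each of $W^0,\dots,W^{k-1}$ so that its norm $t_l$ is rounded down to a multiple of $1/(3n^2)$. By (3) and (4), the norms stay positive, each has at most $18n^3$ possible values, and the network changes by at most $k/n$.

Suppose that $W^0,\dots,W^{l-1}$ have already been replaced by matrices of no larger norms, where $l<k$. The input to $W^l$ at $x_i$ can then be written as $t_0\cdots t_{l-1}|x_i|\,z_i$ with $|z_i|\le1$. Apply Proposition 8 to these $z_i$ with $\pi_i:=|x_i|^2/n$. Replace $V:=W^l/t_l$ by a fixed representative $V'$ of its cell.

For $l<L$, the next matrix satisfies $|W^{l+1}h|\le t_{l+1}|h|_\infty$ for all $h$. All later layers are Lipschitz in the Euclidean norm. By (9) and $\rho\le1$, the squared $\|\cdot\|_n$-change of the network is at most
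$$
\sum_i\pi_i\Bigl(\frac{2s}{m^2}+\frac1m\bigl|(Vz_i)^\downarrow-(V'z_i)^\downarrow\bigr|_1\Bigr)\le\frac{2s}{m^2}+\frac C{m^{3/2}}.
$$
For $l=L$, the change is at most $1/m$ directly.

Adding the $k\le C\ell$ changes gives the stated accuracy. Each partition depends only on the rounded norms and the earlier choices. Hence, there are at most $(18n^3)^k\exp(Ck\ell^7m)\le\exp(C\ell^8m)$ outcomes for the first $k$ matrices. Applying Proposition 6 to each of them and adding the zero function completes the proof. ∎

#### 5.2.9 Proof of Proposition 10

Following Daniely and Granot (2022) and Magen and Shamir (2023), we let the hidden layer encode both the input and the whole label vector. We use a sparse code for the labels and a cone for the decoding.

*Step 1: encoding.* A Hamming ball of radius $m/2$ in $\{1,\dots,Q\}^m$ has at most $2^mQ^{m/2}$ elements. Hence, there are at least $(Q/4)^{m/2}\ge2^N$ words with pairwise distances above $m/2$. Write each letter as a standard basis vector of $\mathbb R^Q$ divided by $m$. This gives vectors $w_\omega\in\mathbb R^{mQ}$, $\omega\in\{0,1\}^N$, with $|w_\omega|_1=1$, $|w_\omega|=m^{-1/2}$, and pairwise distances at least $m^{-1/2}$.

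Since $N\le m^{3/2}$, there are grid points $y^1,\dots,y^N\in[0,1]^3$ with pairwise distances at least $m^{-1/2}$. Put $x^i:=(1,y^i)$ and
$$
W_\omega(t,y):=\tfrac15\,(0,0,t,y,tw_\omega),\qquad t\in\mathbb R,\ y\in\mathbb R^3.
$$
Then $\|W_\omega\|_1=1$.

*Step 2: the cone.* Let $\eta:=1/(72\sqrt m)$. For each pair $(i,\omega)$, define
$$
\xi:=(0,1,y^i,w_\omega),\qquad\theta:=(\eta\omega_i,1,y^i,w_\omega),\qquad e:=\theta/|\theta|.
$$
Let $K$ be the convex cone generated by all the vectors $(1,e)$.

We have $1\le|\xi|^2\le|\theta|^2\le\min\{6,2|\xi|^2\}$. The second coordinate of $e$ is $1/|\theta|$. For two different pairs, we therefore have $\bigl||\theta|-|\theta'|\bigr|\le6|e-e'|$, and
$$
m^{-1/2}\le|\theta-\theta'|\le|\theta|\,|e-e'|+\bigl||\theta|-|\theta'|\bigr|\le9|e-e'|.
$$
Thus, $|e-e'|\ge8\eta$.

*Step 3: decoding.* Write $\xi=\alpha e+\tau$ with $\tau\perp e$. Then $\alpha=|\xi|^2/|\theta|\ge1/2$ and $|\tau|\le|\xi-\theta|\le\eta$. We claim that
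$$
\Pi_K(0,\xi)=\tfrac\alpha2(1,e).
$$
The residual $(-\alpha/2,\ \alpha e/2+\tau)$ is orthogonal to $(1,e)$. Its inner product with any other generator $(1,e')$ is
$$
-\tfrac\alpha4|e-e'|^2+\langle\tau,e'-e\rangle\le|e-e'|\bigl(\eta-\tfrac18|e-e'|\bigr)\le0.
$$
These two properties characterize the projection onto a convex cone, which proves the claim.

Since $W_\omega x^i=(0,\xi)/5$, the second coordinate of $\Pi_K(W_\omega x^i)$ equals $\omega_ih_i$, where
$$
h_i:=\frac{\eta}{10}\cdot\frac{|\xi|^2}{|\xi|^2+\eta^2}\in\Bigl[\frac\eta{20},\frac\eta{10}\Bigr].
$$
This number does not depend on $\omega$. ∎

#### 5.2.10 Proof of Lemma 11

The noise assumption gives $\mathbb Ee^{u_i^2/(4\sigma^2)}\le\sqrt2$. By Markov's inequality, $\|u\|_n^2\le12\sigma^2$ except with probability $2^{n/2}e^{-3n}\le1/(2n)$.

For fixed $h$ with $\|h\|_n=1$, we have $\mathbb P(|\langle u,h\rangle_n|>\sigma t/\sqrt n)\le2e^{-t^2/2}$. Apply this to an orthonormal basis of the span of each pair of elements of $T_1\cup T_2\cup\dots\cup T_{2^j}$. There are at most $\exp(C2^j\Lambda)$ such pairs. By a union bound, except with probability $1/(2n)$,
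$$
|\langle u,h\rangle_n|\le C\sigma\sqrt{2^j\Lambda/n}\,\|h\|_n\tag{10}
$$
for all $j\le J$ and all $h$ in these spans.

Let $g_i$ be a nearest point to $g$ in $T_{2^i}$, and define $g'_i$ likewise. Apply (10) to the increments $g_{i+1}-g_i$, and apply the Cauchy–Schwarz inequality to $g-g_J$. Since $2^{J+1}>n$, this gives
$$
|\langle u,g-g_j\rangle_n|\le C\sigma\sqrt{\Lambda/n}\,E_j(g),
$$
and the same holds for $g'$. Finally, apply (10) to $\alpha g_j+\alpha'g'_j$, and use the triangle inequality together with $2^{j/2}\|g-g_j\|_n\le E_j(g)$. ∎

#### 5.2.11 Proof of Lemma 12

Repeat the points of $\mathcal X$ as evenly as possible, and multiply them by a common factor $\gamma$ to obtain the prescribed value of $\|x\|_n$. Then $\gamma\in[\|x\|_n/2,\|x\|_n]$, and the empirical weights are within a factor two of the uniform ones.

Put $U^0:=W/(L+1)$. Give each later matrix a single nonzero entry $1/(L+1)$, along a path from the coordinate $\phi$ to the output. This parameter belongs to $\mathcal A_1$. By homogeneity and nonnegativity, its network takes the value $\gamma a^L(L+1)^{-(L+1)}\phi(Wx)$ at $\gamma x$.

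Hence, for every $t\in(0,1]$, the class $\mathcal G$ contains at least $e^H$ functions with pairwise distances in $[ctA\delta,CtA\Delta]$. The Kullback–Leibler divergences between the corresponding data distributions are at most $Ct^2\nu\Delta^2$. They are at most $H/4$ for $t^2:=c\min\{1,H/(\nu\Delta^2)\}$.

By Fano's inequality, every test between these functions has an error probability of at least $1-(H/4+\log2)/H\ge1/2$ under one of them. Apply this to the test that selects the function nearest to a given estimator. Whenever this test errs, the estimator's error is at least half the minimal distance. ∎

## 6 Discussion

The conjecture of Taheri et al. (2020) holds in the generality in which they work, and Theorems 1 and 2 identify the worst-case error up to numerical constants. But the rate $n^{-1/2}$ requires activations whose outputs tell about $\sqrt n$ neurons apart. For symmetric activations, their estimator attains $n^{-3/5}$ up to logarithms once the tuning parameter is reduced by a factor of about $n^{1/10}$.

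Several questions remain. The logarithmic factors in Corollary 4 and Theorem 5 do not match. Our lower bounds concern the worst activation in each class, chosen according to the sample size, and an individual activation can allow faster rates. The tuning parameter in Corollary 4 depends on $\kappa_*$. Finally, our upper bounds concern global minimizers and the in-sample error. The lower bounds also hold for the excess generalization error, because the proof of Lemma 12 applies equally to inputs drawn independently and uniformly from $\gamma\mathcal X$.
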